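# Which Robots Can Pull Back a Reactive Controller Through a Change of Workspace Coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can navigate among familiar non-convex obstacles by shrinking each one to a ball, running a controller in the resulting model world, and pulling the commands back. This requires the change of coordinates to lift to the robot's trajectories. We determine what that requirement forces on smooth robots in $\mathbb R^n$, $n\ge2$, whose position can be steered freely and which have no autonomous subsystem. Suppose that one map, which shrinks an obstacle and moves a collar around it, lifts at every pose of that obstacle. The lifts must preserve timing, be local in time, and be trivial outside the smallest ball containing the deformation. If the robot has $n$ inputs, its position is then a flat output on an open dense set. If the lifts are also changes of state coordinates, the robot is locally equivalent, at generic points, to a member of an explicit family indexed by two integers. Every member of this family lifts every obstacle map. For more than $n$ inputs and continuous lifts, we prove a corresponding necessary condition. Dropping the shrinking hypothesis adds exactly one exception to flatness: for planar area-preserving maps, the robot may carry a state that records swept area.

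## 1 Introduction

### 1.1 Motivation and Prior Work

Since the work of Rimon and Koditschek [2], a standard route to provably correct navigation has been to solve the problem in a simple model world and transport the solution by a diffeomorphism. Vasilopoulos and Koditschek [1] made this an online method. Their robot recognizes a catalogued star-shaped obstacle at an unforeseen pose, deforms it into a disk, and pulls back the convex-world controller of [3]. For a fully actuated particle the pullback is automatic. For a differential drive it rests on a special fact: the planar deformation lifts to a map of $SE(2)$ that preserves the rolling constraint. Later work enlarged the catalogue to general polygons and kept the same two robot models [4]. This leaves open how far the method reaches on the side of the robot.

Sufficient conditions are classical. If the position is a flat output [5], the state can be recomputed from the deformed path. Planar diffeomorphisms prolong to the Goursat distributions that describe trailer systems [6], and Pham [7] uses affine deformations to correct the trajectories of wheeled robots.

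The closest converse results have narrower scope. For driftless systems with two inputs, the Goursat condition governs both flatness [8] and the existence of infinite-dimensional symmetry algebras [9]. The theory of natural bundles [10] describes lifts that are given for all local diffeomorphisms and respect composition. Navigation asks for much less. A robot needs lifts only for the shapes in its catalogue, and these could be tailored to its dynamics and use any number of input derivatives. One might therefore hope that a robot which cannot lift every deformation can lift a well-chosen one.

### 1.2 Contributions and Organization of the Paper

We show that a catalogue with one entry already excludes this hope, apart from one planar exception. The results concern robots, obstacle maps and lifts as specified in Section 2. The dynamics may have drift and need not be analytic, control-affine or invariant under rigid motions.

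1. If a robot with $n$ inputs lifts one obstacle map at all poses, its position is generically a flat output. The exception requires $n=2$ and an area-preserving map (Theorem 1). No continuity or finite order is assumed of the lifts. For more inputs and continuous lifts, the theorem gives a necessary condition.
2. If the robot has $n$ inputs, the map does not preserve volume, and the lifts are changes of state coordinates as in [1], then near generic points the robot is one of the vehicles $P_{k,\ell}$, $0\le\ell\le k$ (Theorem 2). All of these vehicles lift all obstacle maps. The two robots of [1] are $P_{0,0}$ and $P_{1,0}$.

The main step passes from one shape to arbitrary variations of a path. Two barely overlapping copies of the obstacle map have a commutator with small support. Displacing this commutator produces vector fields, and Fourier analysis shows that these fields and their brackets detect every dependence on the path except swept area. The use of convolution is familiar from the Pompeiu problem [11]. The normal form in Lemma 1 is classical in substance [12,13].

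Section 2 states the problem. Section 3 develops the representation of the robot and the deformations generated by one obstacle. Section 4 gives the main results, Section 5 applies them to examples, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Problem Formulation

A *robot* is a $C^\infty$ control system with a position output,
$$\dot q=f(q,u),\qquad x=\pi(q)\in\mathbb R^n,\qquad n\ge2. \tag{1}$$
Here $Q$ is a manifold, $(q,u)$ ranges over an open subset of $Q\times\mathbb R^m$, and $\partial f/\partial u$ has rank $m$. A *trajectory* is a smooth solution $(q(t),u(t))$ on a compact interval. Its *path* is the parametrized curve $x(t)$.

Let $\mathcal Q$ be the space of jets $(q,u,\dot u,\dots)$ with the product topology. Smooth functions on $\mathcal Q$ depend locally on finitely many coordinates. We write $x^{[r]}=(x,\dot x,\dots,x^{(r)})$.

**Assumption 1.**

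(a) For each $r$, the components of $x^{[r]}$ have independent differentials on a dense subset of $\mathcal Q$.

(b) There is no nonempty open set of pairs $(q,u)$ on which a submersion $\zeta(q)\in\mathbb R^d$, $d\ge1$, obeys an equation $\dot\zeta=G(\zeta)$.

Part (a) says that the position can be steered freely, and it forces $m\ge n$. Part (b) holds for bracket-generating driftless systems and for control-affine systems satisfying the strong accessibility rank condition. Indeed, the control fields and all brackets involving them would be tangent to the fibers of $\zeta$.

An *obstacle map* is a diffeomorphism
$$h:\mathbb R^n\setminus O\to\mathbb R^n\setminus O',$$
where the physical obstacle $O$ and the model obstacle $O'$ are compact, possibly empty, and have connected complements. Let $S$ be the closure of $O\cup O'\cup\{x: h(x)\ne x\}$.

**Assumption 2.** The set $S$ is nonempty and compact, and its interior contains $O\cup O'$.

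Both assumptions are in force throughout. The *footprint* $B$ is the smallest closed ball containing $S$. We say that $h$ *shrinks* the obstacle if $O'$ has smaller volume than $O$. Such a map cannot preserve volume, since it takes $B\setminus O$ onto $B\setminus O'$. The star-to-disk map of [1] is an example.

**Definition 1.** A *lift* of $h$ is a bijection $L$ from the trajectories whose paths avoid $O$ to those whose paths avoid $O'$, such that:

1. a trajectory with path $x(t)$ is sent to one with path $h(x(t))$;
2. $L$ commutes with restriction to subintervals;
3. $L$ fixes every trajectory whose path stays outside $B$.

The lift is *static* if the new state is $\bar h(q(t))$ for a diffeomorphism $\bar h$ between the two sets of collision-free states.

Condition 2 expresses reactivity and allows arbitrary dependence on input derivatives. Condition 3 says that the physical and model robots agree away from the obstacle.

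The pose of the obstacle is not known in advance. For $g\in SE(n)$, call $h_g=g\circ h\circ g^{-1}$ a *placement* of $h$.

**Definition 2.** The robot *admits* $h$ if every placement $h_g$ has a lift $L_g$. When $m>n$, we also require $L_g$ and $L_g^{-1}$ to be jointly continuous in $g$ and in the trajectory, for the $C^\infty$ topology.

The problem is to determine which robots admit at least one obstacle map.

## 3 Representation of the Robot and the Transformations Generated by One Obstacle

### 3.1 Description of the Odometers

We first isolate the part of the state that is driven by the path alone.

**Lemma 1.** Every nonempty open subset of $\mathcal Q$ contains a chart whose coordinates are a finite vector $\eta$, the jet of $x$, and the jet of $m-n$ spare inputs $v$, in which
$$\dot\eta=F(\eta,v,x^{[r]}). \tag{2}$$
The chart carries a function $\zeta(\eta,x^{[r]})\in\mathbb R^d$, with $\partial\zeta/\partial\eta$ of rank $d\ge0$, such that
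$$\dot\zeta=G(\zeta,x^{[r]}). \tag{3}$$
The linearization of (2) with input $v$ has controllability rank $\dim\eta-d$. If $m=n$, then $\zeta=\eta$.

*Proof.* See Appendix A.1.

We call this an *odometer chart*, and the components of $\zeta$ *odometers*. The spare inputs cannot influence them. If $m=n$ and $d=0$, then $q$ and $u$ are functions of finitely many derivatives of the unconstrained output $x$. This is what it means for the position to be a *flat output* on the chart.

On the space of $\zeta$ and jets of $x$, define
$$D=G\cdot\partial_\zeta+\sum_{i,j}x_i^{(j+1)}\frac{\partial}{\partial x_i^{(j)}},\qquad
E_i=\sum_{j=0}^r(-\operatorname{ad}_D)^j\Big(\frac{\partial G}{\partial x_i^{(j)}}\cdot\partial_\zeta\Big).$$
The fields $E_i$ are *vertical*, meaning that they point in the $\zeta$ directions. A *costate* along a solution of (3) is a row vector satisfying $\dot\lambda=-\lambda\,\partial G/\partial\zeta$.

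**Lemma 2.**

(a) Vary the path by a field $V(t)$ that vanishes near the end times $t_0,t_1$, keeping $\zeta(t_0)$ fixed. Then, for every costate,
$$\lambda(t_1)\,\delta\zeta(t_1)=\int_{t_0}^{t_1}\sum_i\langle\lambda,E_i\rangle V_i\,dt. \tag{4}$$

(b) If all $E_i$ vanish on a nonempty open set, then $d=0$.

(c) Let $n=2$ and $d\ge1$. Suppose that on a nonempty open set $E_1=\dot x_2W$ and $E_2=-\dot x_1W$, where $W$ is vertical and $[D,W]=0$. Then $d=1$, and on a smaller open set the odometer can be chosen so that
$$\dot\zeta=x_1\dot x_2+\text{const}. \tag{5}$$

*Proof.* See Appendix A.1.

### 3.2 Description of the Small Deformations

The map $h$ has a fixed size and is undefined on the obstacle. Commutators remove both difficulties. Write $B_\rho$ for the closed ball of radius $\rho$ about the origin.

**Lemma 3.** Suppose that the robot admits $h$. For every $\rho>0$ there is a diffeomorphism $c\ne\mathrm{id}$ of $\mathbb R^n$, supported in $B_\rho$, with the following properties.

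(a) Each placement $c_g$ lifts to a bijection of all trajectories that satisfies conditions 1 and 2 of Definition 1 and is trivial outside $gB_\rho$.

(b) These lifts are static, or continuous, if those of $h$ are.

(c) If $h$ does not preserve volume, neither does $c$.

*Proof.* See Appendix A.1.

### 3.3 From One Shape to All Variations

**Construction.** Let $c\ne\mathrm{id}$ be any diffeomorphism supported in $B_\rho$. For a constant vector $e$, let $\tau_{se}$ be translation by $se$, and put
$$X=e-c_*e,\qquad X_g=g_*X,\qquad \gamma_{g,s}=c_{g\tau_{se}}\circ c_g^{-1}. \tag{6}$$
Then $\gamma_{g,0}=\mathrm{id}$ and $\partial_s\gamma_{g,s}|_{s=0}=X_g$. Moreover,
$$\operatorname{div}X=-(\partial_e\log\det Dc)\circ c^{-1}.$$
We can therefore fix $e$ so that $X\not\equiv0$, and so that $\operatorname{div}X\not\equiv0$ if $c$ does not preserve volume.

**Qualitative Properties.** Let $\mathcal V(\omega)\subset\mathbb C^n$ be the span of the Fourier transforms, at $\omega\in\mathbb R^n$, of all fields $X_g$ and $[X_g,X_{g'}]$.

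**Lemma 4.** For almost every $\omega$, the space $\mathcal V(\omega)$ contains $\omega^\perp$. If $c$ does not preserve volume, then $\mathcal V(\omega)=\mathbb C^n$ almost everywhere.

*Proof.* See Appendix A.1.

For an open half-space $H$, *depth* means signed distance from $\partial H$, positive inside $H$.

**Proposition 1.** Let $\mu=(\mu_1,\dots,\mu_n)$ be a compactly supported distribution acting on vector fields. Suppose that
$$\mu(X_g)=\mu([X_g,X_{g'}])=0\qquad\text{whenever }gB_\rho,\ g'B_\rho\subset H.$$
Then $\partial_i\mu_j=\partial_j\mu_i$ at depths greater than $(2n+2)\rho$. If $c$ does not preserve volume, then $\mu=0$ there.

*Proof.* See Appendix A.1.

## 4 Robots That Admit the Pullback

### 4.1 General Lifts

**Theorem 1.** Under Assumptions 1 and 2, suppose that the robot admits one obstacle map $h$. Then an open dense subset of $\mathcal Q$ is covered by odometer charts in each of which one of the following holds:

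1. $d=0$;
2. $n=2$, the map $h$ preserves area, $d=1$, and the odometer obeys (5).

*Proof.* See Appendix A.2.

**Corollary 1.** Suppose that a robot with $n$ inputs admits one obstacle map. If the map shrinks the obstacle, or if $n\ge3$, then the position is a flat output on an open dense subset of $\mathcal Q$.

The second case of Theorem 1 does occur (Section 5.3). The first case has a local converse.

**Proposition 2.** Fix a trajectory in an odometer chart with $d=0$. Every path that is sufficiently $C^\infty$-close to its path, and agrees with it near both ends, is followed by a trajectory that agrees with the given one near both ends.

*Proof.* See Appendix A.2.

When $m=n$, the new trajectory is a function of the jet of the new path. A robot with flat position therefore lifts any obstacle map as long as both paths remain in the domain of the flat parametrization.

For deformations of the whole space, the obstruction persists even if the robot may use memory and advance knowledge of the path.

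**Proposition 3.** Let $m=n$ and $O=O'=\emptyset$. Suppose only that, for each map $h_g^{\pm1}$ and each trajectory starting and ending outside $gB$, some trajectory follows the deformed path and agrees with the given one near both ends. Then the conclusion of Theorem 1 holds.

*Proof.* See Appendix A.2.

### 4.2 Static Lifts

**Construction.** Let $P_{0,0}$ be the particle $\dot x=u$. For $k\ge1$ and $0\le\ell\le k$, a state of $P_{k,\ell}$ consists of:

- the $k$-jet $(x,T_1,\dots,T_k)$ at $s=0$ of a unit-speed curve $C(s)$;
- the first $\ell$ derivatives $(\sigma_1,\dots,\sigma_\ell)$ at $t=0$ of a timing $s(t)$ with $s(0)=0$.

The state space has dimension $n+(n-1)k+\ell$. The dynamics are
$$\dot x=\sigma_1T_1,\qquad \dot T_j=\sigma_1T_{j+1}\ \ (j<k),\qquad \dot\sigma_i=\sigma_{i+1}\ \ (i\le\ell). \tag{7}$$
The $n$ inputs are $\sigma_{\ell+1}$ and the component of $\dot T_k$ normal to $T_1$.

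Given a local diffeomorphism $h$, let $a(s)$ be signed arc length along $h\circ C$, with $a(0)=0$. Define
$$\bar h:(C,s)\longmapsto(h\circ C\circ a^{-1},\ a\circ s). \tag{8}$$
For $P_{0,0}$ put $\bar h=h$. For $P_{1,0}$ in the plane, (8) is the $SE(2)$ map of [1].

**Qualitative Properties.** The next statement is a form of classical jet prolongation.

**Proposition 4.** Formula (8) gives a static lift of every obstacle map to $P_{k,\ell}$. It uses the derivatives of $h$ up to order $k$ at the current position.

*Proof.* See Appendix A.2.

In particular, let $h$ be assembled from placed obstacle maps whose sets $S$ are disjoint and miss the goal. Let $w$ be a locally Lipschitz closed-loop field for $P_{k,\ell}$ in the model world. Then $(D\bar h)^{-1}(w\circ\bar h)$ is a locally Lipschitz closed-loop field for the physical robot. The flows are conjugate, so collision avoidance and almost global convergence of the position transfer from one to the other.

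Generically, there are no other such robots with $n$ inputs.

**Theorem 2.** Under Assumptions 1 and 2, let $m=n$. Suppose that the robot admits, with static lifts, one obstacle map that does not preserve volume. Then near each pair $(q,u)$ in an open dense set, the robot is equivalent to some $P_{k,\ell}$, $0\le\ell\le k$, by a change of state and input coordinates that preserves the position.

*Proof.* See Appendix A.2.

## 5 Examples

### 5.1 Robots With Static Lifts

| Vehicle | Familiar form |
|---|---|
| $P_{0,0}$ | fully actuated particle |
| $P_{1,0}$, $n=2$ | differential drive |
| $P_{2,0}$, $n=2$ | car, with $x$ at the middle of the rear axle |
| $P_{k,0}$, $n=2$ | differential drive with $k-1$ on-axle trailers, with $x$ at the middle of the last axle, away from right-angle hitches |
| $P_{2,1}$, $n=2$ | differential drive with force and torque inputs, at nonzero speed |
| $P_{k,k}$ | the integrator chain $x^{(k+1)}=u$, at nonzero speed |

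### 5.2 Robots That Are Excluded

Put the center $x$ of a differential drive at distance $b>0$ ahead of its axle. The velocity $\dot x$ can serve as input, and the heading obeys
$$b\dot\psi=\dot x_2\cos\psi-\dot x_1\sin\psi.$$
The heading is an odometer. By Corollary 1, this robot admits no shrinking obstacle map acting on $x$, however small $b$ is. The same holds for a tractor whose own position is deformed while it tows a passive trailer.

A ball rolling without slipping or twisting has no flat output at all, by the criterion in [8]. No choice of position output satisfying Assumption 1 lets it admit a shrinking map.

The planar quadrotor
$$\ddot x=u_1(-\sin\theta,\cos\theta)-(0,1),\qquad \ddot\theta=u_2$$
has flat position but admits no shrinking map with static lifts. Its six states would force $k\ge2$ in Theorem 2. The curvature of its path would then be a function of the state, whereas it depends on $u_1$. After two integrators are added to the thrust, it is $P_{3,3}$ at nonzero thrust and speed.

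### 5.3 The Planar Exception

Consider Brockett's integrator $\dot x=u$, $\dot z=x_1u_2$. Let $h$ preserve area, with $O$ empty or a topological disk. The form $h^*(x_1dx_2)-x_1dx_2$ is closed and vanishes outside $B$. Hence it equals $d\Lambda$ for a function $\Lambda$ vanishing outside $B$. The map $(x,z)\mapsto(h(x),z+\Lambda(x))$ is a static lift, although $x$ is not a flat output.

## 6 Conclusion and Future Work

For robots with $n$ inputs that satisfy our assumptions, lifting one shrinking obstacle map at all poses forces the position to be generically flat. Static lifts further restrict the robot, near generic points, to the vehicles $P_{k,\ell}$. Redesigning the shrinking map or reducing the catalogue cannot avoid these restrictions.

Several questions remain. For $m>n$, Theorem 1 is only a necessary condition, since the corrections in Proposition 2 need not be local in time. We have not classified singular configurations. Our results also do not cover approximate lifts, lifts that change timing, or transformations of the state that cover no map of the workspace. These are the remaining ways to extend the method to the excluded robots.

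## References

1. V. Vasilopoulos, D. E. Koditschek. Technical report: Reactive navigation in partially known non-convex environments. arXiv:1807.08432 (2018).
2. E. Rimon, D. E. Koditschek. Exact robot navigation using artificial potential functions. IEEE Trans. Robotics and Automation 8 (1992).
3. O. Arslan, D. E. Koditschek. Sensor-based reactive navigation in unknown convex sphere worlds. Int. J. Robotics Research 38 (2019).
4. V. Vasilopoulos, G. Pavlakos, K. Schmeckpeper, K. Daniilidis, D. E. Koditschek. Reactive navigation in partially familiar planar environments using semantic perceptual feedback. arXiv:2002.08946.
5. M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. Int. J. Control 61 (1995).
6. R. Montgomery, M. Zhitomirskii. Geometric approach to Goursat flags. Ann. Inst. H. Poincaré C 18 (2001).
7. Q.-C. Pham. Affine trajectory correction for nonholonomic mobile robots. arXiv:1104.3270.
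8. P. Martin, P. Rouchon. Feedback linearization and driftless systems. Math. Control Signals Systems 7 (1994).
9. B. Kruglikov. Finite-dimensionality in Tanaka theory. Ann. Inst. H. Poincaré C 28 (2011).
10. D. B. A. Epstein, W. P. Thurston. Transformation groups and natural bundles. Proc. London Math. Soc. 38 (1979).
11. L. Brown, B. M. Schreiber, B. A. Taylor. Spectral synthesis and the Pompeiu problem. Ann. Inst. Fourier 23 (1973).
12. S. N. Singh. A modified algorithm for invertibility in nonlinear systems. IEEE Trans. Automatic Control 26 (1981).
13. E. Aranda-Bricaire, C. H. Moog, J.-B. Pomet. A linear algebraic framework for dynamic feedback linearization. IEEE Trans. Automatic Control 40 (1995).
14. L. Hörmander. The Analysis of Linear Partial Differential Operators I. Springer.

## A Proofs

### A.1 Proofs of Results in Section 3

**Proof of Lemma 1.** We turn the components of $x$ into coordinates one at a time, shrinking the open set and increasing $r$ as needed.

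Suppose that $w=(x_1,\dots,x_{i-1})$ has been treated. Thus $\eta$ and the jets of $v$ and $w$ are coordinates, and $\dot\eta,q,u$ are functions of $(\eta,v,w^{[r]})$. Initially $\eta=q$ and $v=u$.

Let $s$ be the least order at which $x_i^{(s)}$ depends on $v$. It exists and is at most $\dim\eta$. Otherwise $x_i,\dots,x_i^{(\dim\eta)}$ would be functions of $\eta$ and the jet of $w$, contrary to Assumption 1(a). By the same assumption, we may arrange that $x_i,\dots,x_i^{(s-1)}$ have independent differentials in $\eta$, and that $\partial x_i^{(s)}/\partial v_1\ne0$ after relabeling.

By the inverse function theorem, these functions replace $s$ components of $\eta$ and the input $v_1$. For $j\ge1$, the function $x_i^{(s+j)}$ is affine in $v_1^{(j)}$ with nonzero coefficient, so it replaces $v_1^{(j)}$. This completes the induction and gives (2). If $m=n$, put $\zeta=\eta$.

Let $m>n$, and let $\mathcal D$ be the total time derivative on the chart. The fields $\operatorname{ad}_{\mathcal D}^j\partial_{v_i}$, $j\ge1$, point in the $\eta$ directions. Up to sign they are the columns of the controllability matrix of the linearization. Shrink the chart until their span has constant dimension $\dim\eta-d$, and choose a finite basis.

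Let $\Delta$ be spanned by these fields and all $\partial/\partial v_i^{(j)}$. It is invariant under $\operatorname{ad}_{\mathcal D}$. For large $j$, the field $\partial/\partial v_i^{(j)}$ commutes with the basis, so bracketing with it preserves $\Delta$. By the Jacobi identity, this property passes from a field $Y$ to $[\mathcal D,Y]$. It therefore holds for all generators, and $\Delta$ is involutive.

Apply the Frobenius theorem in the finitely many variables on which the basis depends. It gives $\zeta$ such that the functions annihilated by $\Delta$ are exactly the functions of $\zeta$ and the jet of $x$. For $Y\in\Delta$ we have $Y(\mathcal D\zeta)=[Y,\mathcal D]\zeta=0$, which gives (3). ∎

**Proof of Lemma 2.** (a) Linearizing (3) gives
$$\frac{d}{dt}(\lambda\,\delta\zeta)=\sum_{i,j}\lambda\frac{\partial G}{\partial x_i^{(j)}}V_i^{(j)}.$$
Every vertical field $Z$ satisfies
$$\frac{d}{dt}\langle\lambda,Z\rangle=\langle\lambda,[D,Z]\rangle. \tag{9}$$
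Integration by parts yields (4). This formula characterizes the $E_i$, so they are unaffected by changes of odometer coordinates $\zeta'=\Psi(\zeta,x^{[r']})$.

(b) Put $Y_i^j=\partial/\partial x_i^{(j)}$ for $j\ge r$, and define $Y_i^{j-1}=[Y_i^j,D]$ downward. Then $Y_i^j-\partial/\partial x_i^{(j)}$ is vertical for $j\ge0$, and $Y_i^{-1}=E_i=0$.

Fix $i,i'$ and write $C(a,b)=[Y_i^a,Y_{i'}^b]$. Only finitely many of the fields have nonconstant coefficients, and these involve finitely many variables. Hence $C(a,b)=0$ when $a+b$ is large. For $a,b\ge0$, the Jacobi identity gives
$$[C(a,b),D]=C(a-1,b)+C(a,b-1),\qquad C(-1,b)=0.$$
Suppose that all brackets with $a+b=s+1$ vanish. Taking $a=0,1,\dots,s$ in turn shows that all brackets with index sum $s$ vanish. By downward induction, the fields $Y_i^j$ commute.

They therefore have $d$ local first integrals $\zeta'=\Psi(\zeta,x^{[r]})$ with $\partial\Psi/\partial\zeta$ invertible. Since $Y_i^j(D\zeta')=Y_i^{j-1}\zeta'=0$ for all $j\ge0$, we obtain $\dot\zeta'=G_0(\zeta')$.

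Regard $\zeta'$ as a submersive function of $(q,u,\dots,u^{(s)})$. Differentiating this equation in $u^{(s+1)}$ shows that $\zeta'$ is independent of $u^{(s)}$. By induction it depends on $q$ alone. Assumption 1(b) forces $d=0$.

(c) By (b), $W$ is nonzero somewhere. Straighten it, with the jet of $x$ as parameter, to obtain odometer coordinates $(\zeta'',z)$ with $W=\partial_z$. Since $[D,W]=0$, the right-hand side of (3) is independent of $z$. Thus $\zeta''$ obeys an equation of the form (3), and its fields $E_i$ vanish by (4). The argument of (b) shows that $\zeta''$ is absent.

We are left with $\dot z=A(x^{[r]})$. The fields $E_i$ of this equation are linear in $A$ and equal those of $\dot z=x_1\dot x_2$. So the auxiliary equation $\dot z=A-x_1\dot x_2$ has $E_i=0$. Its fields $Y_i^j$ commute and have coefficients independent of $z$, so their first integral can be taken to be $z-\Lambda(x^{[r]})$. The time derivative of this integral is a function of $z-\Lambda$ and is independent of $z$. It is therefore constant. Hence $\zeta=z-\Lambda$ satisfies (5) along the original equation. ∎

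**Proof of Lemma 3.** Let $R$ be the radius of $B$, and choose $p\in S\cap\partial B$. By Assumption 2, $p\notin O\cup O'$. Thus $h^{\pm1}$ are defined near $p$, they fix $p$, and $p$ is a limit of moved points.

Given $\delta>0$, choose distinct points $a,b$ within $\delta$ of $p$, one the image of the other under $h$. Choose a unit vector $\nu$ within $\delta$ of the outward normal at $p$, with $\nu\cdot(a-b)\ne0$. Label the points so that $\nu\cdot a>\nu\cdot b$. Let $h_1\in\{h,h^{-1}\}$ send $a$ to $b$, and put $B_1=B$.

Place a second copy $h_2$ of $h$ so that its copy of $p$ is at $a$ and its footprint $B_2$ has center $a+R\nu$. Then $b\notin B_2$. After an arbitrarily small translation of this copy, $h_2(a)\ne a$ and still $b\notin B_2$. Hence $h_2h_1(a)=b\ne h_1h_2(a)$.

For small $\delta$, the commutator $c=h_1^{-1}h_2^{-1}h_1h_2$ is defined on a fixed neighborhood $N$ of $p$ and is not the identity. Put
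$$A=B_1\cap B_2,\qquad \Sigma=A\cup h_1^{-1}(A)\cup h_2^{-1}(A).$$
As $\delta\to0$, the compact set $\Sigma$ shrinks to $p$.

Each $h_i$ keeps points of $B_i$ in $B_i$. If $y\in N\cap B_1$ lies outside $\Sigma$, then neither $y$ nor $h_1(y)$ lies in $B_2$. So near $y$ the two factors involving $h_2$ act trivially and the other two cancel. The same is true of their lifts, by conditions 2 and 3. The case $y\in B_2$ is symmetric, and outside both balls all factors are trivial.

Thus $c$ and the commutator of the lifts are trivial on $N\setminus\Sigma$. Extend both by the identity, using condition 2 to patch over overlapping time intervals. The reversed commutator supplies the inverses. Moving the whole construction by $g$ lifts every placement of $c$. Composition and patching preserve static lifts and continuity. After a translation, this proves (a) and (b).

For (c), suppose that $h$ does not preserve volume. Then $J=\det Dh$ is nonconstant on the connected set $\mathbb R^n\setminus O$, so $\nabla J(y)\ne0$ for some $y$. Take $c$ as above, very small. If it does not preserve volume, we are done. Otherwise place it so that $c_g(y)-y$ is a positive multiple of $\nabla J(y)$. Then $hc_gh^{-1}$, extended by the identity, has Jacobian $J(c_g(y))/J(y)\ne1$ at $h(y)$. It and its conjugated lift are trivial outside an arbitrarily small ball, and the same construction lifts all its placements. Use it in place of $c$. ∎

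**Proof of Lemma 4.** Let $\mathcal U(\omega)\subset\mathcal V(\omega)$ be the span of the vectors $\hat X_g(\omega)$. For every rotation $R$ we have $\mathcal U(R\omega)=R\,\mathcal U(\omega)$. The function $\hat X$ is entire and not identically zero. All dot products below are bilinear.

For placed copies $Y,Z$ of $X$, the transform of $[Y,Z(\cdot-y)]$ at $\omega$ is a nonzero constant times
$$\int\big((\beta\cdot\hat Y(\alpha))\hat Z(\beta)-(\alpha\cdot\hat Z(\beta))\hat Y(\alpha)\big)e^{-iy\cdot\beta}\,d\beta,\qquad\alpha=\omega-\beta.$$
A linear functional vanishing on $\mathcal V(\omega)$ kills this integral for every $y$. By Fourier inversion it kills the integrand. Therefore
$$(\beta\cdot a)b-(\alpha\cdot b)a\in\mathcal V(\alpha+\beta)\qquad\text{for }a\in\mathcal U(\alpha),\ b\in\mathcal U(\beta). \tag{10}$$

Suppose first that $\hat X(\omega)$ is always parallel to $\omega$. Then $\mathcal U(\alpha)=\mathbb C\alpha$ on almost every sphere about the origin. Given $\omega\ne0$ and a unit vector $\theta\perp\omega$, choose $\alpha=\omega/2-s\theta$ and $\beta=\omega/2+s\theta$ on such a sphere, with $s>0$ and $\alpha\cdot\beta\ne0$. By (10), $2s(\alpha\cdot\beta)\theta\in\mathcal V(\omega)$. Thus $\omega^\perp\subset\mathcal V(\omega)$.

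Otherwise, by analyticity, the component of $\hat X(\omega)$ perpendicular to $\omega$ is nonzero almost everywhere. We distinguish three cases.

*Case $n\ge4$.* The space $\mathcal U(\omega)$ is invariant under rotations fixing $\omega$. Subtracting the average over these rotations shows that it contains the perpendicular component. These rotations act irreducibly on the complex space $\omega^\perp$, so $\omega^\perp\subset\mathcal U(\omega)$.

*Case $n=3$.* Infinitesimal rotations about $\omega$ show that $w(\omega)=\omega\times\hat X(\omega)$ and $\omega\times w(\omega)$ lie in $\mathcal U(\omega)\cap\omega^\perp$. Suppose that they are dependent on a set of positive measure. Then $\omega\times w=\pm i|\omega|w$ holds with one fixed sign on such a set, and hence on $\mathbb R^3\setminus\{0\}$ by analyticity. For a unit vector $\theta$ this reads
$$\theta\times w(t\theta)=\pm i\operatorname{sign}(t)\,w(t\theta).$$
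Since $w(t\theta)$ is analytic through $t=0$, it vanishes identically. This gives $w\equiv0$, a contradiction. So the two vectors span $\omega^\perp$ almost everywhere.

*Case $n=2$.* If $\operatorname{div}X\equiv0$, the claim is immediate. Otherwise, fix an $\omega$ at which both the parallel and the perpendicular component of $\hat X$ are nonzero. Almost every $\omega$ qualifies. We may assume $\dim\mathcal U(\omega)=1$.

Rotation by $\pi$ gives $\mathcal U(-\omega)=\mathcal U(\omega)$, and reality of the fields gives $\mathcal U(-\omega)=\overline{\mathcal U(\omega)}$. So $\mathcal U(\omega)$ is spanned by $(\kappa+J)\omega$, where $J$ is rotation by $\pi/2$ and $\kappa$ is real and nonzero. The same $\kappa$ serves for
$$\alpha=\tfrac12\omega+\tfrac{\sqrt3}{2}J\omega,\qquad \beta=\tfrac12\omega-\tfrac{\sqrt3}{2}J\omega,$$
which lie on the same circle. With $a=(\kappa+J)\alpha$ and $b=(\kappa+J)\beta$, the vector in (10) is
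$$-\tfrac{\sqrt3}{2}|\omega|^2\big(2\kappa+(1-\kappa^2)J\big)\omega.$$
It is independent of $(\kappa+J)\omega$ because $\kappa+\kappa^3\ne0$. Hence $\mathcal V(\omega)=\mathbb C^2$.

Finally, if $c$ does not preserve volume, then $\omega\cdot\hat X(\omega)\ne0$ almost everywhere. This gives the second assertion. ∎

**Proof of Proposition 1.** We use the Titchmarsh–Lions theorem [14, Theorem 4.3.3]: nonzero compactly supported distributions satisfy
$$\operatorname{conv}\operatorname{supp}(a*b)=\operatorname{conv}\operatorname{supp}a+\operatorname{conv}\operatorname{supp}b.$$

Let $p(\omega)=\omega_ie_j-\omega_je_i$, where the $e_i$ are the coordinate vectors. If $c$ does not preserve volume, allow also $p(\omega)=e_i$. By Lemma 4, $p(\omega)\in\mathcal V(\omega)$ almost everywhere.

Let $N\le n$ be the maximal dimension of $\mathcal V(\omega)$. Among the fields defining $\mathcal V$, choose $Y_1,\dots,Y_N$ whose transforms have an $N\times N$ minor $\hat\varphi\not\equiv0$. These transforms span $\mathcal V(\omega)$ almost everywhere. Translations only multiply them by phases. We may therefore assume that each $Y_l$ is supported in $B_\rho$ and is built from placements whose balls lie in $B_{3\rho}$. Then
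$$\mu(Y_l(\cdot-y))=0\qquad\text{when }y\text{ has depth greater than }3\rho.$$

Cramer's rule gives $\hat\varphi\,p=\sum_l\hat a_l\hat Y_l$ almost everywhere, hence everywhere. Each $\hat a_l$ is a sum of products of a polynomial with $N-1$ components of the transforms. Thus $a_l$ is a distribution supported in $B_{(n-1)\rho}$, and $\varphi$ is a nonzero smooth function supported in $B_{n\rho}$. We obtain
$$p(-i\partial)\varphi=\sum_l a_l*Y_l.$$

Put $\chi=p(i\partial)\cdot\mu$ and $\check\varphi(y)=\varphi(-y)$. Applying $\mu$ to translates of the last identity shows that $\chi*\check\varphi$ vanishes at depths greater than $(n+2)\rho$. By the Titchmarsh–Lions theorem, $\chi$ vanishes at depths greater than $(2n+2)\rho$. The two choices of $p$ give the two assertions. ∎

### A.2 Proofs of Results in Section 4

**Proof of Theorem 1.** Fix an odometer chart with $d\ge1$. The jets at which $\dot x$ and $\ddot x$ are independent form an open dense subset of it. Fix such a jet. By Borel's lemma, it is the jet at $t=0$ of a trajectory on a short interval $[-T,T]$ that stays in the chart and has an embedded path.

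Choose $\nu$ with $\nu\cdot\dot x(0)=0$ and $\nu\cdot\ddot x(0)<0$. For small $T$, some half-space $H=\{y:\nu\cdot y>\text{const}\}$ contains $x(0)$, while $x(\pm T)\notin\overline H$. Choose $\rho$ so that $x(0)$ has depth greater than $(2n+2)\rho$, and take $c$ from Lemma 3. For a costate $\lambda$, define
$$\mu(Y)=\int_{-T}^{T}\sum_i\langle\lambda,E_i\rangle\,Y_i(x(t))\,dt. \tag{11}$$

*Step 1: $\mu$ satisfies the hypothesis of Proposition 1.* Let $\Gamma$ be the group generated by the placements $c_g$ with $gB_\rho\subset H$. For such a $g$ and for $\gamma\in\Gamma$, put $\phi_s=\gamma\circ\gamma_{g,s}\circ\gamma^{-1}$. For small $s$, composing the corresponding lifts gives a trajectory with path $\phi_s\circ x$ that agrees with the reference trajectory near $\pm T$.

This trajectory stays in the chart when $s$ is small. If $m>n$, this follows from continuity of the lifts. If $m=n$, solve (3) along $\phi_s\circ x$ from the reference initial value. For small $s$, this defines a trajectory in the chart. The set of times at which its jet equals that of the lifted trajectory is nonempty and closed. It is also open, by uniqueness for (3). So the two trajectories coincide.

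The final odometer value is therefore independent of $s$. Formula (4) gives
$$\mu(\gamma_*X_g)=0\qquad(\gamma\in\Gamma,\ gB_\rho\subset H). \tag{12}$$
Taking $\gamma=\mathrm{id}$ gives $\mu(X_g)=0$. Taking $\gamma=\gamma_{g',s'}$ and differentiating at $s'=0$ gives $\mu([X_g,X_{g'}])=0$.

*Step 2: the form of $\mu$ near $x(0)$.* If $h$ does not preserve volume, Proposition 1 gives $\mu=0$ near $x(0)$.

In all cases it gives $\mu=\nabla\psi$ on a small ball about $x(0)$, for some distribution $\psi$. A distribution whose first derivatives are measures is a locally integrable function. Moreover, $\psi$ is locally constant off the path.

If $n\ge3$, the path does not separate the ball, so again $\mu=0$ there. If $n=2$, then $\psi$ has one value on each side of the path. Hence, for a constant $\kappa$ and all $t$ near $0$,
$$\big(\langle\lambda,E_1\rangle,\langle\lambda,E_2\rangle\big)=\kappa\,(\dot x_2,-\dot x_1). \tag{13}$$

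*Step 3: conclusion.* Both $\lambda(0)$ and the jet were arbitrary. If $n\ge3$ or $h$ does not preserve volume, all $E_i$ vanish on an open set. This contradicts Lemma 2(b).

Otherwise $n=2$ and $h$ preserves area. By (13), $\dot x_1E_1+\dot x_2E_2=0$ on an open set where $\dot x\ne0$. Hence $E_1=\dot x_2W$ and $E_2=-\dot x_1W$ for a smooth vertical field $W$. Also by (13), $\langle\lambda,W\rangle$ is locally constant for every costate, so (9) gives $[D,W]=0$. Lemma 2(c) now gives (5) on a smaller chart. Since every nonempty open set contains an odometer chart, the theorem follows. ∎

**Proof of Proposition 2.** If $m=n$, the jet of the path is a full set of coordinates, and the claim is immediate.

Let $m>n$, and keep the initial value of $\eta$ fixed. Variations of $v$ that vanish near both ends produce all variations of the final value of $\eta$. Otherwise a nonzero costate of (2) would annihilate $\partial F/\partial v$ at all times. By differentiation it would annihilate the whole controllability matrix, contradicting $d=0$.

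By the implicit function theorem, a finite-dimensional family of such variations restores the final value of $\eta$ after any sufficiently small change of the path. Uniqueness for (2) gives agreement near both ends. ∎

**Proof of Proposition 3.** Repeat the proof of Theorem 1 with $c=h$ and $B_\rho=B$, centered at the origin. Now $\rho$ need not be small. Step 1 uses only the present hypothesis, so (12) holds.

For $\gamma\in\Gamma$, the distribution $Y\mapsto\mu((\gamma^{-1})_*Y)$ also satisfies (12), so Proposition 1 applies to it. Its support is $\gamma(\operatorname{supp}\mu)$. If $h$ preserves volume, this operation is the usual transport of $\mu$ as a 1-form, and it commutes with the exterior derivative. It therefore suffices to show that $\Gamma$ moves $y=x(0)$ to arbitrarily large depth. Steps 2 and 3 then apply unchanged.

Let $2\delta$ be less than the depth of $y$, and take $p\in S\cap\partial B$. Choose $z\ne h(z)$, both within $\delta$ of $p$. Choose a unit vector $\theta$, not perpendicular to $h(z)-z$, so close to the inward normal at $p$ that $\theta\cdot(w-p)\ge-\delta$ for all $w\in B$. Replacing $(h,z)$ by $(h^{-1},h(z))$ if necessary, we have $b=\theta\cdot(h(z)-z)>0$.

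Place this map with $z$ at $y$ and with $\theta$ along the inward normal of $H$. Its footprint lies in $H$, and it increases the depth of $y$ by $b$. The step can be repeated indefinitely with the same $b$. ∎

**Proof of Proposition 4.** The case $k=0$ is immediate. For $k\ge1$ we have $a'=|Dh\,C'|$, so the $k$-jet of $a$ depends smoothly on the $k$-jets of $h$ and $C$. Since $\ell\le k$, formula (8) defines a smooth map of states. Its inverse is obtained from $h^{-1}$, and it is the identity wherever $h$ is locally the identity.

Every velocity allowed by (7) with $\sigma_1\ne0$ is realized by moving along some curve $C$ with some timing $s$. The map $\bar h$ takes such a motion to another such motion. These velocities are dense among the allowed velocities, which form a closed subset of the tangent bundle. Hence $\bar h$ and its inverse preserve all allowed velocities. The inputs are smooth functions of state and velocity, so trajectories correspond bijectively. ∎

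**Proof of Theorem 2.** By Theorem 1, charts with $d=0$ cover a dense set. In such a chart, $q=\Phi(x^{[r]})$ for a submersion $\Phi$. Choose a reference trajectory, $H$ and $c$ as in the proof of Theorem 1, with $c$ not volume-preserving and with static lifts.

*Step 1: every workspace field preserves $\ker d\Phi$.* Let $N$ be a small relatively compact neighborhood of $x^{[r]}(0)$. Adding a polynomial to the reference path realizes each $j\in N$ by a path that stays in the chart and has its ends outside $\overline H$.

For $gB_\rho\subset H$, let $\bar\gamma_{g,s}$ be the composed static lift of $\gamma_{g,s}$. The uniqueness argument in Step 1 of the proof of Theorem 1 gives
$$\Phi(\gamma_{g,s}\cdot j)=\bar\gamma_{g,s}(\Phi(j))\qquad(j\in N,\ s\text{ small}).$$
Thus the prolongation of $X_g$ to $r$-jets preserves the distribution $\ker d\Phi$ on $N$. So do the prolongations of the brackets $[X_g,X_{g'}]$.

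For a section $Z$ of $\ker d\Phi$ and $j\in N$, each component of
$$Y\longmapsto d\Phi\big([\operatorname{pr}Y,Z]\big)(j)$$
is a distribution supported at the base point of $j$. By Proposition 1 it vanishes. Hence the prolongation $\operatorname{pr}Y$ of every vector field $Y$ preserves $\ker d\Phi$ on $N$.

*Step 2: the normal directions.* Fix $j\in N$. Choose local workspace coordinates $(x_1,y)$ in which its path is $t\mapsto(t,0)$. Identify variations of the path with power series $V=(V_\parallel,V_\perp)\in\mathbb R[[t]]^n$, and let $K$ be the kernel of $d\Phi$ at $j$. Since $\Phi$ has order $r$ and the position is a function of the state,
$$t^{r+1}\mathbb R[[t]]^n\subset K\subset t\,\mathbb R[[t]]^n.$$

For any polynomial $n\times(n-1)$ matrix $A$, the field $A(x_1)y$ vanishes along the path. It acts on variations by $V\mapsto A(t)V_\perp$, and this action preserves $K$ by Step 1.

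Let $k+1$ be the least order of vanishing of $V_\perp$ for $V\in K$. Varying $A$, and working modulo $t^{r+1}$, shows that $K\supset t^{k+1}\mathbb R[[t]]^n$. Consequently
$$K=K_\parallel\oplus t^{k+1}\mathbb R[[t]]^{n-1},\qquad t^{k+1}\mathbb R[[t]]\subset K_\parallel\subset t\,\mathbb R[[t]].$$

*Step 3: the tangential direction.* The field $\partial_{x_1}$ moves the jet along the path. By Step 1, the kernel is therefore the same space $K$ at all nearby times. In local coordinates on $Q$,
$$\delta q(t)=M(t)\,\Pi\,V(t+\cdot),$$
where $\Pi$ is the quotient map by $K$ and $M(t)$ is invertible.

For $V\in K$ it follows that
$$M(0)\,\Pi\dot V=\delta\dot q(0)=\frac{\partial f}{\partial u}\,\delta u(0).$$
Since $q$ and $u$ are independent coordinates on $\mathcal Q$, the vector $\delta u(0)$ is arbitrary. So $V\mapsto\Pi\dot V$ has rank $n$ on $K$. The normal summand contributes $n-1$, which leaves rank one on $K_\parallel$.

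Consider the set of orders of vanishing of nonzero elements of $K_\parallel$. If $a$ belongs to it and $a-1$ does not, then an element of order $a$ has its derivative outside $K_\parallel$. Two different such values of $a$ would give derivatives that are independent modulo $K_\parallel$. So there is only one, say $\ell+1$, and the set of orders is $\{\ell+1,\ell+2,\dots\}$. Hence
$$K=t^{\ell+1}\mathbb R[[t]]\oplus t^{k+1}\mathbb R[[t]]^{n-1},\qquad0\le\ell\le k. \tag{14}$$

*Step 4: identification of the robot.* Let $\Phi_{k,\ell}$ assign to a jet with $\dot x\ne0$ its state in $P_{k,\ell}$, with $\sigma_1>0$. This is a submersion. At the path $(t,0)$, a variation with $V(0)=0$ changes the curve by $V_\perp$ and the speed by $\dot V_\parallel$. The kernel of $d\Phi_{k,\ell}$ there is thus exactly (14).

By (8), this kernel is equivariant under local diffeomorphisms. Hence $\ker d\Phi=\ker d\Phi_{k,\ell}$ at $j$ in the original coordinates as well. Prolonged fields preserve both kernels, and they span the tangent space at any jet with $\dot x\ne0$. So the kernels agree near $j$.

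The two submersions therefore differ by a local diffeomorphism of state spaces, which preserves the position. Differentiating along paths shows that it takes the robot's velocities near the given pair $(q,u)$ to velocities allowed by (7). Both systems have $n$ independent inputs, so the induced change of inputs is locally invertible. The pairs $(q,u)$ obtained in this way are dense, and the conclusion is an open condition. ∎
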